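# Minimax Regret for Long-Term Prediction with Sliding Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

At every step, each of $N$ experts forecasts the next $d$ values of a time series. The learner must compete with every expert and with every time-shifted (sliding) copy of it. For $\eta$-mixable losses, Burnaev, Korotin and V'yugin bounded the regret in this problem by $\frac{d^2}{\eta}\ln(dN)$. We show that the factor $\ln d$ can be removed, and we find the optimal leading constant. Our first algorithm has regret at most $\frac1\eta\big(\frac{m(m+1)}2\ln N+6m^2\big)$ against each copy that covers $m$ of the $d$ forecast positions. A second algorithm and a matching lower bound also determine the order of the next term. For $d\ge\max\{2,\ln^2N\}$, the minimax regret for the hardest $\eta$-mixable loss is
$$\frac{d(d+1)}{2\eta}\,\ln\Big(N+\Theta\big(\ln(2\min\{d,N\})\big)\Big).$$
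Neither algorithm needs a bound on the losses or the length of the game.

**Keywords:** prediction with expert advice, long-term interval forecasting, sliding experts, aggregating algorithm, mixable game, minimax regret

## 1. Introduction

We study interval forecasting in the framework of prediction with expert advice (Vovk 1990, 1998; Cesa-Bianchi and Lugosi 2006). At time $t$ the experts, and then the learner, predict the outcomes at times $t+1,\dots,t+d$. Each expert thus predicts every outcome $d$ times, and its newest forecast need not be its best. Combining forecasts of different ages is an established practice in meteorology (Hoffman and Kalnay 1983).

Burnaev, Korotin and V'yugin (2017), cited below as BKV, gave an adversarial version of this problem. Their *sliding expert* $(i,j)$ repeats what expert $i$ said $j$ steps earlier, and so covers $m=d-j$ positions of the current interval. Their Theorem 3 bounds the regret on these positions by $\frac{d^2}{\eta}\ln(dN)$ for all $i$ and $j$.

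We know of no later bound of smaller order. Korotin, V'yugin and Burnaev (2017, 2018, 2020) treat other comparators, such as unshifted experts and forecasts with a fixed issue time. The general methods for delayed feedback (Weinberger and Ordentlich 2002; Joulani et al. 2013) and for packs (Adamskiy et al. 2019) regard the $dN$ copies as unrelated experts. Even when applied to each horizon separately, they give the order $d^2\ln(dN)$.

The copies are, however, closely related. At horizons $1,\dots,m$, the copy $(i,j)$ uses forecasts made $j+1,\dots,d$ steps ahead. Its total loss on a given outcome does not depend on which of these forecasts is assigned to which horizon. The learner may therefore imitate any admissible reassignment, or a mixture of them, and never has to identify $j$. With unbounded losses the reassignment must be exact for every outcome. This includes the outcomes near the unknown end of the game.

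We obtain three results for the comparators of BKV. Write $B(m)=m(m+1)/2$.

- Theorem 2 gives the bound $(B(m)\ln N+6m^2)/\eta$ for all lags at once. For $N\ge2$ its order is optimal at every lag, and the coefficient of $\ln N$ cannot be reduced.
- Theorem 4 gives the uniform bound $\frac{B(d)}\eta\big(\ln N+O(\ln(2\min\{d,N\})/N)\big)$.
- Theorem 5 shows that this second term is necessary for the portfolio loss when $d\ge\max\{2,\ln^2N\}$.

In effect, the $(d-1)N$ shifted copies cost as much as logarithmically many extra experts. The constant in Theorem 4 is very large, so the algorithm of Theorem 2 is the practical one.

Section 2 describes the game and a two-level aggregation scheme. Subsections 3.1 and 3.2 present the two algorithms, and Subsection 3.3 proves the matching lower bound. Appendix A gives lower bounds for other losses, including the square loss.

## 2. Preliminaries

Let $\lambda:\Omega\times\Gamma\to[0,\infty)$ be a loss function, possibly unbounded. It is *$\eta$-mixable* if, for any finitely many forecasts $\xi_x$ and any probability vector $w$, some $\gamma\in\Gamma$ satisfies
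$$e^{-\eta\lambda(\omega,\gamma)}\ge\sum_x w_xe^{-\eta\lambda(\omega,\xi_x)}\quad\text{for all }\omega\in\Omega.\tag{1}$$
Replacing $\lambda$ by $\eta\lambda$, we take $\eta=1$ in the derivations of Sections 2 and 3.

At time $t=1,2,\dots$ the outcome $\omega_t$ is revealed. Each expert $i$ then issues forecasts $p^i_{t,u}$ of $\omega_u$ for $t<u\le t+d$, and the learner issues its own forecasts $\gamma_{t,u}$. The learner's strategies are deterministic. Put $l^i_{t,u}=\lambda(\omega_u,p^i_{t,u})$ and $h_{t,u}=\lambda(\omega_u,\gamma_{t,u})$. For a lag $0\le j<d$ we always write $m=d-j$. The regret over $T$ intervals is
$$R_T^{i,j}=\sum_{t=1}^T\sum_{s=1}^{m}\big(h_{t,t+s}-l^i_{t-j,t+s}\big).\tag{2}$$
This is the quantity in Theorem 3 of BKV, with intervals indexed by their issue times. It involves forecasts with issue times $2-d,\dots,0$. These are arbitrary and are given before the game. The variant that omits them is treated at the end of Subsection 3.1.

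We call a pair $(t,u)$ with $t\ge1$ and $1\le u-t\le d$ a *cell*, with *target* $u$ and *horizon* $u-t$. The cells of horizon $s$ form *row* $s$. The cells that appear in (2) are *scored*. The forecast $p^i_{u-k,u}$ has *lead* $k$, and it is available in row $s$ when $s\le k\le d$.

Vovk's aggregating algorithm (AA) starts from a prior $\pi$ on a finite pool. It predicts by (1) with $w_x\propto\pi_xe^{-L_x}$, where $L_x$ is the cumulative loss of $x$. Let $D(q\|\pi)=\sum_xq_x\ln(q_x/\pi_x)$. The next bound is standard. Its consequence that a large set of good experts is cheap to compete with goes back at least to Freund and Schapire (1997).

**Lemma 1** *After any number of steps, and for every probability vector $q$, the cumulative loss of AA is at most $\sum_xq_xL_x+D(q\|\pi)$.*

**Proof.** Multiplying (1) over the steps bounds the loss by $-\ln\sum_x\pi_xe^{-L_x}$. Apply Jensen's inequality with respect to $q$. $\triangle$

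We handle delays by the device of Weinberger and Ordentlich (2002). For $P\ge s$, split row $s$ into $P$ *grids of period $P$* according to $u\bmod P$. When a cell is predicted, the outcomes of all earlier cells of its grid are known. So AA can run on each grid without delay. In a row $s\le m$, the scored cells form an initial segment of each grid, and Lemma 1 applies to them.

Both of our algorithms have two levels. At the lower level, *smoothers* produce a forecast for every cell, each from the advice of a single expert. At the upper level, the *master* aggregates the smoothers by running AA on each of the $s$ grids of period $s$ in row $s$. If a smoother has prior weight $w$, then
$$\text{master's loss in row }s\ \le\ \text{that smoother's loss in row }s\ +\ s\ln(1/w).\tag{3}$$

## 3. Reassigning overlapping forecasts

### 3.1. Aggregating over leads

Let $P_s$ be the least power of two with $P_s\ge s$. Define a prior on the leads $s,\dots,d$ by
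$$\pi_s(k)=\frac{s}{2(s+d-k)(s+d-k+1)}\qquad(s<k\le d),$$
with the remaining mass on $k=s$. The displayed weights sum to $\frac12(1-s/d)$. Hence, for $s\le m$,
$$\pi_s(s)\ge\frac12,\qquad \pi_s(k)\ge\frac{s}{8m^2}\ge\frac{P_s}{16m^2}\quad\text{if }k>\max\{s,j\}.\tag{4}$$

**Algorithm 1**

For each expert $i$ and each grid of period $P_s$ in row $s$, start a copy of AA on the leads with prior $\pi_s$. These copies form smoother $i$. The master has the uniform prior on the $N$ smoothers.

FOR $t=1,2,\dots$

1. Observe $\omega_t$ and update all copies of AA that predicted it.
2. Receive the experts' new forecasts.
3. For all $i$ and $s$, let smoother $i$ aggregate the forecasts $p^i_{t+s-k,t+s}$, $s\le k\le d$.
4. For each $s$, let the master aggregate the $N$ results into $\gamma_{t,t+s}$.

ENDFOR

The algorithm updates $O(Nd^2)$ weights per step.

Fix $i,j,T$. By (3), the master loses at most $B(m)\ln N$ more than smoother $i$ on the scored cells. It remains to compare that smoother with the sliding expert $(i,j)$.

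Fix a power of two $P\le P_m$ and a residue $r$ modulo $P$. The set $G_P=\{s\le m:P_s=P\}$ is an interval of at most $P$ rows. The scored targets of row $s\in G_P$ in the grid $r$ form the set
$$U_s=\{u\equiv r \ (\mathrm{mod}\ P):\ s<u\le s+T\}.$$
As $s$ runs through $G_P$, this set loses an element at most once and gains an element at most once. So $G_P$ splits into at most three intervals $I$ on which $U_s$ is constant.

For such an interval put $n=\min\{j,|I|\}$. Both $I\setminus(I+j)$ and $(I+j)\setminus I$ have $n$ elements. Every element of the latter set lies in $(j,d]$ and exceeds all elements of $I$. Choose comparison vectors as follows:

- for $s\in I\cap(I+j)$, let $q_s$ be concentrated on the lead $s$;
- for $s\in I\setminus(I+j)$, let $q_s$ be uniform on $(I+j)\setminus I$.

Then $\sum_{s\in I}q_s$ is the indicator of $I+j$. For each target $u$ common to these rows we therefore have
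$$\sum_{s\in I}\sum_kq_s(k)\,l^i_{u-k,u}=\sum_{s\in I}l^i_{u-s-j,u}.$$
The right side is exactly the sliding expert's loss on these cells. By Lemma 1 and (4), the smoother's regret on the $|I|$ grids is at most
$$\sum_{s\in I}D(q_s\|\pi_s)\le|I|\ln2+n\ln\frac{8m^2}{nP}\le|I|\ln\frac{16m^2}{|I|P}.\tag{5}$$
Here $0\ln(1/0)=0$. The last step uses $P<2m$, which makes $x\ln\frac{8m^2}{xP}$ increasing on $[0,m]$.

By concavity, the three intervals together contribute at most $|G_P|\ln\frac{48m^2}{|G_P|P}$. Put $y_P=P|G_P|/m^2$. Summing over $r$ and $P$ bounds the smoother's regret by
$$m^2\sum_Py_P\ln\frac{48}{y_P}.$$
Since $P_s\le2s-1$, we have $\sum_Py_P\le1$. The two largest values of $P$ contribute at most $2/e$ to $\sum_Py_P\ln(1/y_P)$. The others have the form $P=P_m/2^{v+1}$ with $v\ge1$, and for them $y_P\le P^2/m^2\le4^{-v}$. Thus
$$\sum_Py_P\ln\frac{48}{y_P}\le\ln48+\frac2e+\sum_{v\ge1}v4^{-v}\ln4<6.$$
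This proves our first result.

**Theorem 2** *For every $\eta$-mixable loss, Algorithm 1 satisfies, for all $T$, $1\le i\le N$ and $0\le j<d$,*
$$R_T^{i,j}\le\frac1\eta\left(\frac{m(m+1)}2\ln N+6m^2\right),\qquad m=d-j.$$

We record two variants. First, take $P_s=d$ and $\pi_s(k)=1/(2d)$ for $k>s$. The same argument gives at most $d\ln2+d\ln3$ for each residue. The regret is then at most $(B(m)\ln N+d^2\ln6)/\eta$, which is below the bound of BKV for all $N$ and all $d\ge7$.

Second, suppose that no forecasts precede time 1, so that the sum in (2) starts at $t=j+1$. Fill in the missing forecasts arbitrarily and make no updates on targets $u\le d$. The proof above applies to the targets $u>d$. At most $m-1$ scored targets remain, with at most $B(m-1)$ cells. The master pays $\ln N$ for each of these cells. For each of these targets, the same comparison vectors and (4) show that the smoother pays at most
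$$m\ln8+n\ln(m/n)+\sum_{s\le m}\ln(m/s)\le4m.$$
The regret under this convention is therefore at most $m^2(\ln N+10)/\eta$.

### 3.2. Reducing the second-order term

We now look for the best bound common to all lags. The prior weight of outdated forecasts must then be close to $1/N$, so each grid that uses them pays an extra $\ln N$. At lag $j$ we can afford only $B(d)-B(m)$ such grids. The following construction stays within this number.

Put
$$L=\ln N,\qquad A=e^{105},\qquad S=1+\lfloor\log_2\min\{d,N\}\rfloor,\qquad\varepsilon=AS/N.$$
We have not optimized the constants. Assume for now that $N\ge A^8$. Then $\varepsilon\le1/2$ and $3\ln(4L)\le L/4$.

**Rules.** Take a lag $1\le j<d$ and an offset $1\le c\le d$. Cut the time line at $C_0=0$ and at $C_r=c+(r-1)d$ for $r\ge1$. The cells $(t,u)$ with a given target $u$, horizon at most $m$, and $C_{r-1}<t\le C_r$ form a *fibre*. Their issue times fill the interval $[a,b]$, where
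$$a=\max\{C_{r-1}+1,\ u-d+j\},\qquad b=\min\{C_r,\ u-1\}.\tag{6}$$
On this fibre a sliding expert of lag $j$ uses the issue times $[a-j,b-j]$.

Call the elements of $[a,b]\setminus[a-j,b-j]$ *sources* and those of $[a-j,b-j]\setminus[a,b]$ *sinks*. A cell of the fibre is a source exactly when $t>b-j$. In particular, every cell of the fibre with horizon at most $j$ is a source. The reflection $t\mapsto a+b-j-t$ maps the interval of sources onto the interval of sinks.

Define the *rule* $\theta_{j,c}(t,u)$ to be this reflection at sources and $t$ at all other cells. The trivial rule is $\theta_0(t,u)=t$. Every rule satisfies $u-d\le\theta(t,u)\le t$, so it names an available forecast.

We define a prior $\rho$ on the rules. For each power of two $\ell\le d$ and all $j,c\equiv1\pmod\ell$, add the weight $\frac1N(\frac{\ell}{2d})^3$ to $\theta_{j,c}$. There are at most $(2d/\ell)^2$ such pairs for each $\ell$, so the total weight is at most $1/N$. Give the rest to $\theta_0$.

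**Smoothers.** There is one smoother for each pair $(i,\theta)$. It uses grids of period $d$ in every row. In row $s$ its *actions* are the leads $s,\dots,d$ of expert $i$ and a default action $*$, which predicts $p^i_{\theta(t,u),u}$. The pool of a grid consists of all pairs of actions $(x,y)$. Such a pair plays $x$ at the first cell $(t_0,u_0)$ of the grid and $y$ at all later cells.

For each *scale* $J\in\{d,d/2,\dots,d/2^{S-1}\}$, put $\nu_J(*)=1/3$ and
$$\nu_J(k)=\frac1{3J}\quad\text{if }k\ge d+1-J\ \text{ or }\ 1-J\le u_0-k\le0.$$
Put $\nu_J(k)=0$ for the other leads. The total mass of $\nu_J$ is at most 1. Give the pair $(x,y)$ the prior weight
$$\frac AN\sum_J\nu_J(x)\nu_J(y),\tag{7}$$
and add the remaining mass, which is at least $1-\varepsilon$, to $(*,*)$.

**Algorithm 2**

For each smoother $(i,\theta)$, start AA with prior (7) on every grid of period $d$. The master gives this smoother the prior weight $\rho(\theta)/N$.

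FOR $t=1,2,\dots$

1. Observe $\omega_t$ and update all copies of AA that predicted it.
2. Receive the experts' new forecasts.
3. For each $s$, let every smoother aggregate the forecasts of its action pairs at the cell $(t,t+s)$.
4. For each $s$, let the master aggregate the results into $\gamma_{t,t+s}$.

ENDFOR

For $j=0$, compare with the rule $\theta_0$ and the pair $(*,*)$. Since $-\ln(1-x)\le2x$ for $0\le x\le1/2$, we get $R_T^{i,0}\le B(d)L+4\varepsilon d^2$.

Now let $j\ge1$, and choose $c\equiv T\pmod d$. The scored cells are then a union of whole fibres of $(j,c)$.

**The case $j\ge d/N$.** Let $\ell$ be the largest power of two not exceeding $\max\{1,j/L\}$, and put $g=\ell-1$. Then $gL\le j$ and $\ell\ge j/(2L)$. Round $j$ and $c$ down to $\tilde j,\tilde c\equiv1\pmod\ell$, and put $\tilde\theta=\theta_{\tilde j,\tilde c}$.

We compare the master with the smoother $(i,\tilde\theta)$ in rows $s\le\min\{j,m\}$, and with $(i,\theta_0)$ in the other rows. Note that
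$$3B(j)\ln\frac{2d}\ell\le3j^2\ln(4L)+3j^2\ln\frac dj\le\frac{j^2L}4+2jd.$$
By (3), the master's total excess loss is thus at most
$$\big(B(m)+B(\min\{j,m\})\big)L+\frac{j^2L}4+2jd+2\varepsilon d^2.\tag{8}$$

Call a source *regular* if its horizon is at most $j$ and it is not among the first $2g$ or the last $2g$ sources of its fibre. Call all other sources *free*.

**Lemma 3** *The rule $\tilde\theta$ maps the regular sources of a fibre to distinct sinks of that fibre.*

**Proof.** Define $\tilde a,\tilde b$ by (6) for $(\tilde j,\tilde c)$, with the same $r$ and $u$. Then $a-g\le\tilde a\le a$ and $b-g\le\tilde b\le b$. A regular source satisfies $t\ge a$ and $b-j+2g<t\le b-2g$. Hence $t\in[\tilde a,\tilde b]$ and $t>\tilde b-\tilde j$, so that
$$\tilde\theta(t,u)=\tilde a+\tilde b-\tilde j-t.$$
This expression is injective in $t$. It differs by at most $2g$ from the sink $a+b-j-t$, which has at least $2g$ sinks on either side. $\triangle$

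To every cell of horizon at most $m$, whether scored or not, we assign a distribution $q_{t,u}$ on actions. If the cell is not a free source, $q_{t,u}$ is concentrated on $*$. If a fibre has $n$ free sources, then by Lemma 3 exactly $n$ of its sinks are not taken by regular sources. Each free source receives the uniform distribution on the leads of these $n$ sinks.

Cells that are not sources have horizon greater than $j$, so their default action uses their own issue time. Consequently each issue time in $[a-j,b-j]$ is used with total weight one. On every fibre, the expected loss under these distributions equals the loss of the sliding expert.

For $r\ge2$ the construction is invariant under a shift by $d$. Hence $q_{t+d,u+d}=q_{t,u}$ whenever $t>d$. We may therefore apply Lemma 1 on each grid with the comparison vector $q_{t_0,u_0}\otimes q_{t_0+d,u_0+d}$. It remains to sum the relative entropies.

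Call a grid *active* if one of its first two cells is free. The inactive grids cost at most $2\varepsilon d^2$ in total. Suppose that $\nu_J$ is positive on all leads used in an active grid. Then by (7) this grid costs at most
$$\ln\frac{9N}A+\sum\ln\frac Jn.\tag{9}$$
The sum is over the free cells among its first two, and $n$ is the number of free sources in the fibre of that cell.

The first two cells of any grid have $t\le2d$. Such cells belong to at most $6d$ fibres, because $r\le3$ and each $r$ has fewer than $2d$ targets. Since $n\ln(j/n)\le j/e$,
$$\sum_{\text{free cells with }t\le2d}\ln\frac jn\le3jd.\tag{10}$$

*Rows $s>j$.* A source in such a row has $b=C_r$ and $C_r-j<t\le C_r$. So these rows contain at most $j(m-j)_+$ active grids, where $x_+=\max\{x,0\}$. The sinks lie in $[a-j,a-1]$, and there are two possibilities.

- If $a=u-m$, their leads lie in $[d+1-j,d]$. This always happens when $r\ge2$, because then $u=t+s>C_r=C_{r-1}+d$.
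- Otherwise $r=1$ and $a=1$. The cell is the first of its grid, and the sinks lie in $[1-j,0]$.

Since $j\ge\max\{1,d/N\}$, there is a scale $J\in[j,2j)$. It covers both possibilities. Apart from the terms in (10), each of these grids costs at most $L-\ln A+\ln36$.

*Rows $s\le j$.* Each fibre has at most $4g$ free cells in these rows, so there are at most $24gd$ active grids. Use the scale $J=d\le Nj$, which covers all leads. Apart from the terms in (10), each grid costs at most $\ln(9N)+2L\le4L$. The total is at most $96gdL\le96jd$.

Since $\ln36<4$, all the relative entropies sum to at most
$$j(m-j)_+(L-\ln A)+103jd+2\varepsilon d^2.\tag{11}$$
We have $B(d)-B(m)=jm+B(j)$, and therefore
$$B(d)-B(m)-B(\min\{j,m\})-j(m-j)_+\ge j^2/2.$$
Indeed, the left side equals $j^2$ if $j\le m$, and it is at least $B(j)$ if $j>m$. Adding (8) and (11) now gives
$$R_T^{i,j}\le B(d)L+4\varepsilon d^2+j\Big(105d-\frac{jL}4-105(m-j)_+\Big).$$
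The last bracket is nonpositive, because $L\ge840$ and $2j+(m-j)_+\ge d$.

**The case $1\le j<d/N$.** Use $\theta_0$ in all rows, declare every source free, and take $J=d$. The master and the inactive grids cost at most $B(m)L+4\varepsilon d^2$. By (9), the active grids cost at most
$$6d\max_{1\le n\le j}n\ln\frac{9Nd}n\le\frac{6d^2}N\ln(9N^2)\le\varepsilon d^2.$$
The last step uses $d>N$, which gives $S\ge L$.

In all cases $R_T^{i,j}\le B(d)L+5\varepsilon d^2$. For $N<A^8$ we use Algorithm 1, whose additive term is at most $12B(d)$. This gives the following bound for all $N$.

**Theorem 4** *There is an absolute constant $c_1$ with the following property. For all $d,N\ge1$ and every $\eta$-mixable loss, there is an algorithm such that, for all $T,i,j$,*
$$R_T^{i,j}\le\frac{d(d+1)}{2\eta}\left(\ln N+c_1\frac{\ln(2\min\{d,N\})}N\right).$$

### 3.3. The matching lower bound

Algorithm 2 spends prior weight of order $1/N$ on each scale. We show that every algorithm must pay a comparable price.

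We use the portfolio game of Cover (1991) with countably many assets. A forecast $\gamma$ is a finitely supported probability vector. An outcome is a vector of returns $\omega\in(0,1]^{\mathbb N}$, and $\lambda(\omega,\gamma)=-\ln(\gamma\cdot\omega)$. Taking linear mixtures in (1) shows that this loss is 1-mixable. Rescaling an outcome does not change the regret, so we may use any bounded positive returns. Zero returns are understood as limits.

Let $d\ge2$ and $L=\ln N$. Suppose that an algorithm always guarantees $R_T^{i,j}\le B(d)L+E$.

Consider the following reference play. All returns equal 1. At each time $\tau$, expert $i$ puts all its $d$ forecasts on a new asset, labelled $(i,\tau)$, that no player has used before. Let $w_{t,u}(i,\tau)$ be the weight of this asset in $\gamma_{t,u}$. It is zero for $\tau>t$. Put
$$\mu_{t,u}=1-\sum_iw_{t,u}(i,t).$$
For $T\ge d$, there are $B(d)$ *pending* cells, that is, cells with $t\le T<u$. We may change the outcomes after time $T$ without changing any scored forecast. Only pending cells then contribute to the regret. As in the lower bound for packs of Adamskiy et al. (2019), we shall average over the choice of the favoured expert.

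**Lag zero.** Fix $i$. At all targets after $T$, give the asset $(i,\tau)$ the return $\zeta^{T-\tau}$ for $T-d<\tau\le T$. Give all other assets the return $\zeta^d$. As $\zeta\to0$, the regret to $(i,0)$ at a pending cell tends to $-\ln w_{t,u}(i,t)$. By Jensen's inequality, its average over $i$ is at least $L-\ln(1-\mu_{t,u})\ge L+\mu_{t,u}$. Therefore
$$\sum_{t\le T<u}\mu_{t,u}\le E\qquad\text{for every }T\ge d.\tag{12}$$

**Positive lags.** Let $\mathcal J$ be a set of $K\ge1$ powers of two, each at most $\max\{1,d/4\}$. Define the *rank* of the issue time $\tau$ for the target $u$ as $v=\tau-u+d+1$. For $j\in\mathcal J$ put
$$\sigma^j_{t,u}=\sum_{\tau<t:\ 1\le v\le j}\frac vj\sum_iw_{t,u}(i,\tau),\qquad z^j_{t,u}=\mu_{t,u}+K\sigma^j_{t,u}.$$
Clearly $\sigma^j_{t,u}\le\mu_{t,u}$. The sum of $v/j$ over the powers of two $j\ge v$ is at most 2, so
$$\frac1K\sum_{j\in\mathcal J}z^j_{t,u}\le3\mu_{t,u}.\tag{13}$$

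Fix $i$ and $j\in\mathcal J$, and put $M=d-2j+1\ge d/2$. Change only the outcomes at the targets $T<u\le T+M$. For $u-d\le\tau\le T-j$, give the asset $(i,\tau)$ the return $1+Kv/j$ if $v\le j$, and the return 1 otherwise. Give all other assets the return zero.

These targets have $m,m-1,\dots,j$ scored cells, which makes $B(d)-jd$ cells in total. At each target the sliding expert $(i,j)$ uses every paying asset once. Its total logarithmic return at that target is
$$\sum_{v=1}^j\ln(1+Kv/j)\ge j\ln(K/e).$$
At a scored cell with one of these targets, the learner's return averaged over $i$ is at most $(1+K\mu_{t,u})/N$. If $t>T-j$, the newest assets pay nothing, and this average is at most $z^j_{t,u}/N$. Average the regret guarantee over $i$, and use Jensen's inequality, $\ln(1+x)\le x$ and (12). This yields
$$jM\ln\frac Ke-\sum_{t=T-j+1}^{T}\ \sum_{u=T+1}^{T+M}\ln z^j_{t,u}\le jdL+(K+1)E.\tag{14}$$
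In particular, all these $z^j_{t,u}$ are positive, and so $E>0$.

**Choosing $j$ and $T$.** Let $n\ge d$ be a power of two. Sum (12) over $d\le T<2d+n$. Each cell of horizon $s$ with $d\le t<d+n$ is counted $s$ times. Hence
$$\sum_{d\le t<d+n}\ \sum_u(u-t)\mu_{t,u}\le2nE.$$
By (13), for some $j\in\mathcal J$ the same sum with $z^j$ in place of $\mu$ is at most $6nE$. Split $[d,d+n)$ into blocks of length $j$. Some block $(T-j,T]$ contributes at most $6jE$. For this block, since $u-T\le u-t$,
$$\sum_{t=T-j+1}^{T}\ \sum_{u=T+1}^{T+M}(u-T)\,z^j_{t,u}\le6jE.$$
By the inequality of arithmetic and geometric means and $M!\ge(M/e)^M$, the double sum in (14) is at most $jM\ln(6eE/M^2)$. Substitute this into (14), divide by $jM$, and use $M\ge d/2$. We get
$$\ln\frac{Kd^2}{24e^2NE}\le\frac{4jL}d+\frac{4KE}{jd}.\tag{15}$$
Either $E\ge Kd^2/N$, or the right side of (15) is at most
$$\frac{4jL}d+\frac{4K^2d}{jN}.\tag{16}$$
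Thus $E=\Omega(Kd^2/N)$ whenever (16) is bounded on $\mathcal J$ by an absolute constant.

Suppose that $d\ge L^2$ and that $N$ exceeds a sufficiently large absolute constant. Let $\mathcal J$ consist of all powers of two in $[\max\{1,d/\sqrt N\},\,d/L]$. Then
$$\tfrac14\log_2\min\{d,N\}-1\le K\le\log_2N,$$
and (16) is at most $4+4K^2/\sqrt N=O(1)$.

For the remaining, bounded, values of $N$, let $\mathcal J$ contain only the largest power of two not exceeding $\max\{1,d/4\}$. Then $j>d/8$, and (16) is at most $4L+32=O(1)$.

In both cases $K=\Omega(\ln(2\min\{d,N\}))$. Dividing the loss by $\eta$ completes the proof of the lower bound.

**Theorem 5** *There is an absolute constant $c_2>0$ with the following property. Let $N\ge1$ and $d\ge\max\{2,\ln^2N\}$. For the $\eta$-mixable loss $-\frac1\eta\ln(\gamma\cdot\omega)$, every algorithm satisfies*
$$\sup R_T^{i,j}\ge\frac{d(d+1)}{2\eta}\left(\ln N+c_2\frac{\ln(2\min\{d,N\})}N\right),$$
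*where the supremum is over all plays and all $T,i,j$.*

The ratio $\ln(2\min\{d,N\})/N$ is bounded, so Theorems 4 and 5 together give the formula in the abstract.

## References

D. Adamskiy, A. Bellotti, R. Dzhamtyrova, Y. Kalnishkan. Aggregating Algorithm for prediction of packs. Machine Learning, 108, 2019. arXiv:1710.08114.

E. Burnaev, A. Korotin, V. V'yugin. Long-term sequential prediction using expert advice. Preprint, 2017.

N. Cesa-Bianchi, G. Lugosi. Prediction, Learning, and Games. Cambridge University Press, 2006.

T. Cover. Universal portfolios. Mathematical Finance, 1:1–29, 1991.

Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. Journal of Computer and System Sciences, 55:119–139, 1997.

R. Hoffman, E. Kalnay. Lagged average forecasting, an alternative to Monte Carlo forecasting. Tellus A, 35:100–118, 1983.

P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.

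A. Korotin, V. V'yugin, E. Burnaev. Long-term online smoothing prediction using expert advice. arXiv:1711.03194, 2017.

A. Korotin, V. V'yugin, E. Burnaev. Aggregating strategies for long-term forecasting. PMLR, 91:63–82, 2018.

A. Korotin, V. V'yugin, E. Burnaev. Mixing past predictions. PMLR, 128:171–188, 2020.

V. Vovk. Aggregating strategies. COLT, 371–383, 1990.

V. Vovk. A game of prediction with expert advice. Journal of Computer and System Sciences, 56:153–173, 1998.

M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 48:1959–1976, 2002.

## Appendix A. Lower bounds for other losses

The second-order term in Theorem 5 concerns one particular loss. Here we give first-order lower bounds for other losses. We repeat outcomes in blocks, an idea of Weinberger and Ordentlich (2002).

Block $r\ge0$ consists of the targets $rd<u\le(r+1)d$, which all have the same outcome $y_r$. Call a cell with a target in block $r\ge1$ *blind* if $t\le rd$. Each such block has $B(m)$ blind cells of horizon at most $m$. All of them are issued after time $(r-1)d$.

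**Every lag.** Let $n=\lfloor\log_2N\rfloor$ and $T=nd$, and let $y_1,\dots,y_n$ be independent fair bits. Assign an expert to each binary string of length $n$. At all leads, this expert predicts its $r$-th bit in block $r$, and a fixed outcome $y_0$ in block 0. Any remaining experts duplicate one of these.

One expert then has zero loss at every lag. At a blind cell the learner's expected loss is at least $1/4$ for the square loss on $[0,1]$, and at least $\ln2$ for the logarithmic loss. In the latter case the experts' forecasts are taken to tend to 0 and 1. For each fixed lag, the worst-case regret is therefore at least
$$\tfrac14B(m)\lfloor\log_2N\rfloor\qquad\text{and}\qquad B(m)\lfloor\log_2N\rfloor\ln2,$$
respectively. So for $N\ge2$, Theorem 2 has the optimal order at every lag for both losses. The logarithmic loss is 1-mixable, so the coefficient $B(m)$ is optimal as well.

**Every mixable loss.** Fix an $\eta$-mixable loss. Let $V_{d,N}$ be the infimum over algorithms of $\sup R_T^{i,j}$, where $T=0$ is allowed. Thus $V_{1,N}$ is the minimax regret in the ordinary one-step game.

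The master of Algorithm 1 can be replaced by any one-step algorithm. This gives $V_{d,N}\le B(d)V_{1,N}+6d^2/\eta$.

Conversely, an interval algorithm can play the one-step game, with block $r$ representing round $r$. At the blind cells of this block, give the algorithm the experts' advice for round $r$. Combine its $B(d)$ blind forecasts by (1) with uniform weights. By Jensen's inequality, the loss of the resulting forecast is at most their average loss.

The other cells of the block, and all cells of block 0, are issued when $y_r$ is already known. At these cells let all experts give a forecast whose loss is within $\delta2^{-r}$ of $\inf_\gamma\lambda(y_r,\gamma)$. After $n$ rounds, $B(d)$ times the one-step regret to expert $i$ is then at most $R^{i,0}_{nd}+2d^2\delta$. Letting $\delta\to0$ proves the remaining inequality below.

**Proposition 6** *For every $\eta$-mixable loss and all $d,N\ge1$,*
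$$\frac{d(d+1)}2\,V_{1,N}\ \le\ V_{d,N}\ \le\ \frac{d(d+1)}2\,V_{1,N}+\frac{6d^2}\eta.$$
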